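\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\RR}{\mathbb{R}}

\title{Stability of Finite Horizon MPC without Terminal Weight\\
when the One-Step Value Function Is Not\\ a Control Lyapunov Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen proposed to stabilise model predictive control (MPC) without terminal weight by a contractive terminal set, a sublevel set of the optimal one-step value function (OSVF). He assumed that OSVF is a control Lyapunov function (CLF). We replace this assumption by a preview condition, which allows inputs already planned to be revised at a summable cost, and prove recursive feasibility, asymptotic stability and a cost bound. The condition covers CLFs and finite-step CLFs whose decrease has summable cost. A counterexample shows that the CLF property alone is not enough for the original algorithm. For unconstrained linear quadratic problems with invertible state matrix, one matrix inequality is necessary and sufficient for the contractive scheme to be recursively feasible and exponentially stabilising. It is Chen's condition at horizon one and weakens as the horizon grows. If the terminal set may also expand, a still weaker spectral test suffices. Both tests give local stability for smooth nonlinear systems with positive definite weights and an equilibrium interior to the constraints. For a family of plants of order $n$, the two tests hold at horizons two and one, while OSVF is not a finite-step CLF for any step below $n$.
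\end{abstract}

\section{Introduction}

At each sampling instant, model predictive control (MPC) without terminal weight minimises a cost
\begin{equation}\label{eq:cost}
J_N(x,U)=\sum_{i=0}^{N-1} l(x_{i+1},u_i)
\end{equation}
over the inputs $U=(u_0,\dots,u_{N-1})$ and applies $u_0$. Here $x_0=x$ is the measured state and $x_1,\dots,x_N$ are predictions. For a short horizon $N$ the closed loop may be unstable. The classical remedy adds a control Lyapunov function (CLF) to the cost \citep{Mayne}. A second remedy is a sufficiently long horizon \citep{GP,KZG}. \citet{Perez} combine the two by weighting an optimised tail, which must itself be long enough for local stability.

A third remedy leaves \eqref{eq:cost} unchanged and adds a contractive constraint \citep{KM}. \citet{Chen} builds this constraint from the stage cost. With $m(x)$ the optimal one-step value function (OSVF), his algorithm CMPC imposes $m(x_N)\le\alpha(k)$ for a decreasing sequence of levels $\alpha(k)$. His main theorem asserts recursive feasibility and asymptotic stability when $m$ is a CLF. \citet{ChenYan} extend the approach to problems with a terminal cost, again under a CLF assumption on OSVF. Other contraction schemes ask a given function to fall below its starting value within $N$ steps \citep{Alamir,Noroozi,FEG,Polver}. We call this the finite-step CLF condition.

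The CLF assumption does not depend on $N$, because the feasibility argument appends one input to the previous plan and leaves the others alone. The optimiser, however, may change all $N$ inputs. This paper uses that freedom to obtain three results.
\begin{enumerate}
\item For constrained nonlinear systems, a \emph{preview condition} gives recursive feasibility, asymptotic stability and a closed-loop cost bound (Theorem~\ref{thm:main}). It holds when $m$ is a CLF or a finite-step CLF whose decrease has summable cost. Some addition to the CLF property is needed: without it, Chen's theorem as stated has a counterexample (Remark~\ref{rem:counter}).
\item For unconstrained linear quadratic problems with $A$ invertible and $Q,R>0$, we find the exact replacement for the CLF assumption (Theorem~\ref{thm:exact}). Contractive levels can be kept feasible from every feasible start, and can then be made exponentially stabilising, if and only if
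\begin{equation}\label{eq:test}
Q^{-1}+BR^{-1}B^\top-AQ^{-1}A^\top>0\quad\text{on}\quad \bigl(\range[AB,\dots,A^NB]\bigr)^{\perp}.
\end{equation}
Chen's assumption is the case $N=1$. For smooth nonlinear systems with an interior equilibrium, \eqref{eq:test} for the linearisation gives local stability.
\item If the level is a function of the current state, a weaker spectral test gives local exponential stability for the same smooth systems (Theorem~\ref{thm:spec}). This improves on the CLF assumption even for $N=1$. For state dimension $n$ and $N\ge n$ the test follows from stabilisability of the linearisation, and $n$ cannot be lowered for any choice of levels (Proposition~\ref{prop:n}).
\end{enumerate}
In the example of Section~\ref{sec:ring}, the new conditions hold at horizon one or two, whereas the finite-step CLF condition on $m$ needs a horizon of at least $n$.

Comparing problems of consecutive horizons, instead of appending a terminal control, is an established idea. It appears as Riccati monotonicity in \citet{BGW} and as a set inclusion in \citet{Kerrigan}. The closest result is due to \citet{Kordabad}. For a fixed terminal set and weight, they show that feasibility and cost descent hold for all admissible plans exactly when, at successor states, the optimal value does not increase from horizon $N-1$ to $N$. They also allow summable solver errors. With zero terminal weight and a terminal set that is a neighbourhood of the origin, that inequality generally fails near the origin. Our condition compares two different terminal sets and lets the value increase. Keeping a constraint at a fixed future time is taken from \citet{KM} and \citet{Noroozi}. Inheriting the level from the previous optimal plan follows \citet{FT} and \citet{Chen}.

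Section~\ref{sec:setting} describes the problem. Section~\ref{sec:main} gives the preview condition, the algorithm and its stability proof. Section~\ref{sec:tests} derives the two tests and their converses. Section~\ref{sec:examples} contains examples, and Section~\ref{sec:concl} concludes.

\section{Finite horizon MPC and the one-step value function}\label{sec:setting}

The plant is
\[
x(k+1)=f(x(k),u(k)),\qquad x(k)\in\X\subseteq\RR^n,\quad u(k)\in\U\subseteq\RR^{n_u}.
\]
A \emph{plan} of length $j\ge0$ from $x\in\X$ is a sequence $U\in\U^j$ whose states $x_0=x$, $x_{i+1}=f(x_i,u_i)$ all lie in $\X$. Its cost $J_j(x,U)$ is given by \eqref{eq:cost}, with $J_0=0$. A minimum over the empty set is $+\infty$. We assume throughout:

\begin{itemize}
\item[A1:] $f$ and $l$ are continuous, $f(0,0)=0$, $l(0,0)=0$, $0\in\U$ and $0\in\operatorname{int}\X$. There is $\beta\in\mathcal K_\infty$ with $l(x^+,u)\ge\beta(|x^+|)$. The minima in \eqref{eq:m}--\eqref{eq:P} are attained whenever the problems are feasible.
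\end{itemize}
Here $\mathcal K$ is the class of continuous, strictly increasing functions on $[0,\infty)$ that vanish at zero, and $\mathcal K_\infty$ consists of its unbounded members.

OSVF and its sublevel sets are
\begin{equation}\label{eq:m}
m(x)=\min\{l(f(x,u),u):u\in\U,\ f(x,u)\in\X\},\qquad \Omega(a)=\{x\in\X:m(x)\le a\}.
\end{equation}
The least cost of being in $\Omega(a)$ after $j$ steps is
\begin{equation}\label{eq:V}
V_j(x,a)=\min\{J_j(x,U): U\text{ a plan of length }j,\ m(x_j)\le a\}.
\end{equation}
Thus $V_0(\cdot,a)$ is zero on $\Omega(a)$ and infinite elsewhere. For $1\le p\le N$, the online problem is
\begin{equation}\label{eq:P}
\PP(x,p,\alpha):\qquad J^*(x,p,\alpha)=\min\{J_N(x,U): U\text{ a plan of length }N,\ m(x_p)\le\alpha\}.
\end{equation}
An asterisk marks an optimal plan and its states. If there are several, any one may be used.

The algorithm of \citet{Chen} solves $\PP(x(k),N,\alpha(k))$ and then sets
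\begin{equation}\label{eq:chen}
\alpha(k+1)=\max\{0,\ m(x_s^*)-\delta|x_s^*|^2\},
\end{equation}
where $\delta>0$ is small and $s\in\{1,N\}$ minimises $m(x_s^*)$.

\section{Stability under a preview condition and algorithm}\label{sec:main}

\subsection{Contractive MPC with preview}

Fix $r\in\{0,\dots,N-1\}$. The following condition asks for a decrease of $m$ when the controller knows, $r$ steps in advance, that it can reach $\Omega(a)$.

\begin{itemize}
\item[A2($r$):] There are $\bar\alpha\in(0,\infty)$, $\bar c\in(0,\infty]$ and $\rho,\sigma\in\mathcal K$, with $\rho(a)<a$ for $a>0$, such that
\begin{equation}\label{eq:tau}
\tau(a):=\sum_{i=0}^\infty\sigma(\rho^i(a))\quad\text{is finite at }a=\bar\alpha,
\end{equation}
where $\rho^i$ is the $i$th iterate. Moreover, for all $x\in\X$ and $a\in[0,\bar\alpha]$:
\begin{itemize}
\item[(a)] if $\beta(|x|)+V_r(x,a)<\bar c$, then $\min_{r<j\le N}V_j(x,\rho(a))\le V_r(x,a)+\sigma(a)$;
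\item[(b)] if $m(x)\le a$, then some plan of length $N-r-1$ from $x$ costs at most $\sigma(a)$.
\end{itemize}
\end{itemize}
The main case is $r=N-1$. Then (b) is trivial, and (a) says that a plan ending in $\Omega(a)$ can be revised and extended by one step so as to end in $\Omega(\rho(a))$, at an extra cost of at most $\sigma(a)$. The sets $\Omega(a)$ need not be control invariant, and $m$ need not be positive definite. A finite $\bar c$ makes (a) a local condition.

\medskip\noindent\textbf{CMPC with preview $r$}
\begin{description}
\item[Step 1] Choose $\alpha(0)\in(0,\bar\alpha]$. Set $p(0)=N$ and $k=0$.
\item[Step 2] Solve $\PP(x(k),p(k),\alpha(k))$ and apply $u(k)=u_0^*$. Let $J^*(k)$ be the optimal value and $a(k)=m(x^*_{p(k)})$.
\item[Step 3] If $p(k)>r+1$, set $\alpha(k+1)=a(k)$ and $p(k+1)=p(k)-1$. Otherwise set $\alpha(k+1)=\rho(a(k))$, and let $p(k+1)$ minimise $J^*(x(k+1),p,\alpha(k+1))$ over $r<p\le N$.
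\item[Step 4] Increase $k$ by one and return to Step 2.
\end{description}
For $r=N-1$ we have $p(k)\equiv N$. The online problem is then Chen's, and \eqref{eq:chen} is replaced by $\alpha(k+1)=\rho(m(x_N^*))$. For smaller $r$, Step 3 compares up to $N-r$ problems.

\begin{thm}[Feasibility, stability and cost]\label{thm:main}
Let A1 and A2($r$) hold. Suppose that the problem at $k=0$ is feasible and that
\begin{equation}\label{eq:start}
D:=J^*(0)+2(N-r)\,\tau(a(0))<\bar c,
\end{equation}
which is no restriction if $\bar c=\infty$. Then
\begin{enumerate}
\item the algorithm is feasible at every $k\ge0$;
\item $\sum_{k\ge0} l(x(k+1),u(k))\le D$, and $x(k)\to0$.
\end{enumerate}
Moreover, for each fixed $\alpha(0)$, initial feasibility and \eqref{eq:start} hold for all $x(0)$ near the origin, and the origin is asymptotically stable.
\end{thm}

The next proposition relates A2 to the earlier conditions. The case $M=1$ is the CLF condition, and $M>1$ is the finite-step condition with a state-dependent step.

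\begin{prop}\label{prop:clf}
Let A1 hold, and let $\rho,\sigma\in\mathcal K$ satisfy \eqref{eq:tau} and $\rho(a)<a$ for $a>0$. Suppose that each $x\in\Omega(\bar\alpha)$ has a plan of some length $j\in\{1,\dots,M\}$ with $m(x_j)\le\rho(m(x))$ and cost at most $\sigma(m(x))$. Then A2($N-M$) holds with $\bar c=\infty$ for every $N\ge M$.
\end{prop}

Condition \eqref{eq:tau} holds, for instance, if $\rho$ is linear and $\sigma(a)=Ca^\nu$ with $\nu>0$. When only a local condition is available, a short start-up phase enlarges the region of attraction, even if the constraints are active on the way.

\begin{prop}\label{prop:startup}
Let A1 hold. For each neighbourhood $\mathcal N$ of the origin there is $\alpha_1>0$ with the following property. If $\PP(x(0),N,\alpha_1)$ is feasible, then the closed loop that solves $\PP(x(k),N-k,\alpha_1)$ for $k=0,\dots,N-1$ remains feasible. Applying a minimiser of \eqref{eq:m} at $k=N$ gives $x(N+1)\in\mathcal N$.
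\end{prop}

One takes for $\mathcal N$ a neighbourhood on which Theorem~\ref{thm:main} or Theorem~\ref{thm:spec} applies, and starts that scheme at the first entry into $\mathcal N$.

\begin{rem}[The CLF property alone is insufficient]\label{rem:counter}
Take $N=2$, $\X=[-1,1]$, $\U=\{0,1,2\}$, $l=(x^+)^2+u^2$ and
\[
f(x,u)=x(u-1)(u-2)+(1-x^2)u(2-u).
\]
The three inputs send $x$ to $2x$, $1-x^2$ and $0$. Hence $m(x)=4x^2$ for $|x|\le1/2$, and $1\le m(x)\le2$ otherwise. So $x^2\le m(x)\le8x^2$ and $m(f(x,2))=0$, and both assumptions of \citet[Theorem 1]{Chen} hold.

Fix $\alpha(0)>0$ and $\delta\in(0,4)$, and let $x(0)\ne0$ be small. The first optimal plan is $(0,0)$. Thus $x(1)=\xi:=2x(0)$, and \eqref{eq:chen} gives $\alpha(1)=(4-\delta)\xi^2$. At $k=1$ the sequences $(0,0)$, $(0,1)$ and $(1,0)$ are infeasible, and any plan containing the input $2$ costs at least $4$. The plan $(1,1)$ ends at $2\xi^2-\xi^4$, so it is feasible, and its cost tends to $3$ as $\xi\to0$. Therefore $x(2)=1-\xi^2$, and the origin is not Lyapunov stable. If $\alpha(0)$ is reset slightly below $m(x(0))$, as in Chen's proof, the same jump occurs one step earlier. The cause is that decreasing $m$ remains expensive near the origin, which $\sigma$ rules out.
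\end{rem}

\subsection{Proofs of feasibility and stability}

\begin{lem}\label{lem:step}
Let A1 and A2($r$) hold. If $J^*(k)<\bar c$ and $a(k)\le\bar\alpha$, then the problem at $k+1$ is feasible and
\begin{equation}\label{eq:descent}
J^*(k+1)\le J^*(k)-l(x(k+1),u(k))+2\sigma(a(k)).
\end{equation}
\end{lem}

\begin{proof}
Let $r<p\le N$ and $a\le\bar\alpha$. A plan attaining $V_p(x,a)$ can be completed to length $N$ by the first $N-p$ inputs of the plan in A2(b). Hence
\begin{equation}\label{eq:complete}
J^*(x,p,a)\le V_p(x,a)+\sigma(a).
\end{equation}
Now put $x=x(k+1)$ and $a=a(k)$. The inputs $u_1^*,\dots,u^*_{p(k)-1}$ of time $k$ show that
\begin{equation}\label{eq:shift}
V_{p(k)-1}(x,a)\le J^*(k)-l(x,u(k)).
\end{equation}
If $p(k)>r+1$, then \eqref{eq:complete} and \eqref{eq:shift} give \eqref{eq:descent}. If $p(k)=r+1$, then \eqref{eq:shift} and A1 give $\beta(|x|)+V_r(x,a)\le J^*(k)<\bar c$. By \eqref{eq:complete} and A2(a),
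\[
J^*(k+1)\le\min_{r<j\le N}V_j(x,\rho(a))+\sigma(\rho(a))\le V_r(x,a)+2\sigma(a),
\]
and \eqref{eq:shift} again gives \eqref{eq:descent}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
As long as the algorithm is feasible, $a(k+1)\le\alpha(k+1)\le a(k)$. Among any $N-r$ consecutive times there is one with $p(k)=r+1$, and there $a(k+1)\le\rho(a(k))$. Thus $a(k)\le\rho^{\lfloor k/(N-r)\rfloor}(a(0))$, and every partial sum of $\sigma(a(k))$ is at most $(N-r)\tau(a(0))$. Induction with Lemma~\ref{lem:step} now gives feasibility at every $k$, together with
\[
J^*(k)+\sum_{i<k}l(x(i+1),u(i))\le J^*(0)+2\sum_{i<k}\sigma(a(i))\le D<\bar c .
\]
This proves the cost bound. It also gives $\sum_{k\ge1}\beta(|x(k)|)\le D$, so $x(k)\to0$ and $|x(k)|\le\beta^{-1}(D)$ for $k\ge1$.

It remains to show that the first problem is feasible for small $x(0)$ and that $D\to0$ as $x(0)\to0$. Near the origin $m(x)\le l(f(x,0),0)$, so $m(x)\to0$ as $x\to0$. The zero plan is therefore feasible for small $x(0)$, and $J^*(0)\le J_N(x(0),0)\to0$. Since $\beta(|x_N^*|)\le J^*(0)$, also $a(0)\to0$. Finally, $\tau(a)\to0$ as $a\to0$ by dominated convergence in \eqref{eq:tau}.
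\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clf}]
Let $r=N-M$. For (a), take a plan attaining $V_r(x,a)$ and append the assumed plan from its final state. The total length lies in $\{r+1,\dots,N\}$, the final value of $m$ is at most $\rho(a)$, and the added cost is at most $\sigma(a)$. For (b), concatenate $M-1$ of the assumed plans and truncate to length $M-1$. The cost is at most $(M-1)\sigma(a)$. So A2($r$) holds with $M\sigma$ in place of $\sigma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:startup}]
Choose $\alpha_1$ so small that every $z$ with $|z|\le\beta^{-1}(\alpha_1)$ lies in $\mathcal N$ and stays in $\X$ for $N$ steps under zero input. From any state in $\Omega(\alpha_1)$, a minimiser of \eqref{eq:m} leads to such a $z$. Hence every plan of length less than $N$ ending in $\Omega(\alpha_1)$ can be completed to length $N$. Applied to $u_1^*,\dots,u^*_{N-k-1}$, this carries feasibility from time $k$ to $k+1$. At the end $x(N)\in\Omega(\alpha_1)$, so $x(N+1)\in\mathcal N$.
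\end{proof}

\section{OSVF properties and exact stability conditions}\label{sec:tests}

From now on $p=N$, so the online problem is exactly that of \citet{Chen}. We write it as $\PP(x,\alpha)$ and add a smoothness assumption.

\begin{itemize}
\item[A3:] $0\in\operatorname{int}\U$, and $l(x^+,u)\ge\beta(|u|)$. Near the origin $f$ and $l$ are continuously differentiable, and $l(x^+,u)=x^{+\top}Qx^++u^\top Ru+o(|x^+|^2+|u|^2)$ with $Q,R>0$.
\end{itemize}
Let $A$ and $B$ be the Jacobians of $f$ at $(0,0)$. The \emph{LQ case} means $f=Ax+Bu$, $l=x^{+\top}Qx^++u^\top Ru$, $\X=\RR^n$ and $\U=\RR^{n_u}$. It satisfies A1 and A3.

\subsection{A norm test and a spectral test}

Define
\[
W=(Q^{-1}+BR^{-1}B^\top)^{-1},\qquad |y|_W^2=y^\top Wy,\qquad \Gamma=[A^NB,\dots,AB].
\]
Let $\Pi$ be the $W$-orthogonal projector with kernel $\range\Gamma$, so that $|\Pi y|_W$ is the $W$-distance from $y$ to $\range\Gamma$. Put
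\[
T=\Pi A,\qquad E=\Pi A^{N+1},\qquad \gamma_N=\max_{|y|_W=1}|Ty|_W,
\]
and let $\lambda_N$ be the spectral radius of $T$. Then $\lambda_N\le\gamma_N$. Also $\gamma_{N+1}\le\gamma_N$, since $\range\Gamma$ grows with $N$.

\begin{prop}\label{prop:lin}
Let A1 and A3 hold.
\begin{enumerate}
\item $\gamma_N<1$ if and only if \eqref{eq:test} holds, where \eqref{eq:test} counts as true on the zero subspace.
\item In the LQ case, $m$ is a CLF if and only if $A$ is invertible and $\gamma_1<1$.
\item If $\gamma_N^2<\rho_0<1$, then A2($N-1$) holds for every $\bar\alpha$, with $\rho(a)=\rho_0a$, $\sigma(a)=C\sqrt a$ and suitable $C,\bar c>0$.
\end{enumerate}
\end{prop}

So \eqref{eq:test} makes Theorem~\ref{thm:main} applicable to the nonlinear plant. In the LQ case it cannot be weakened. The converse assumes that $A$ is invertible, which by item 2 is already part of the CLF assumption.

\begin{thm}[Exact condition for contractive levels]\label{thm:exact}
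In the LQ case with $A$ invertible, the following are equivalent.
\begin{enumerate}
\item[(i)] Condition \eqref{eq:test} holds, that is, $\gamma_N<1$.
\item[(ii)] A2($N-1$) holds.
\item[(iii)] Whenever $\PP(x,\alpha)$ is feasible and $\alpha>0$, the problem $\PP(x_1^*,\alpha')$ is feasible for some $\alpha'<\alpha$.
\item[(iv)] There are $\rho_0,\theta\in(0,1)$ and $C>0$ such that, from every feasible pair $(x(0),\alpha(0))$, the rule $\alpha(k+1)=\rho_0\,m(x_N^*)$ is recursively feasible and gives $|x(k)|\le C\theta^k|x(0)|$.
\end{enumerate}
That (i) implies (ii)--(iv) is also true for singular $A$, and any $\rho_0\in(\gamma_N^2,1)$ may be used in (iv).
\end{thm}

To go beyond \eqref{eq:test}, the level must be allowed to increase. For $\varepsilon>0$ consider the rule
\begin{equation}\label{eq:rule}
\alpha(k)=\alpha_\varepsilon(x(k)),\qquad \alpha_\varepsilon(x)=|Ex|_W^2+\varepsilon|x|^2 .
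\end{equation}

\begin{thm}[State-dependent levels]\label{thm:spec}
\leavevmode
\begin{enumerate}
\item Let A1 and A3 hold and let $\lambda_N<1$. There are a norm $|\cdot|_*$, $\theta\in(0,1)$ and $\varepsilon_0>0$ with the following property. For each $\varepsilon\in(0,\varepsilon_0]$ there is $b>0$ such that, for $|x|_*\le b$, the problem $\PP(x,\alpha_\varepsilon(x))$ is feasible and every optimal plan satisfies
\begin{equation}\label{eq:contr}
|f(x,u_0^*)|_*\le\theta|x|_* .
\end{equation}
Hence \eqref{eq:rule} is locally recursively feasible and exponentially stabilising. In the LQ case this holds on all of $\RR^n$.
\item In the LQ case with $A$ invertible, $\lambda_N<1$ if and only if some causal level rule keeps every problem feasible and achieves $\alpha(k)\to0$, from every $x(0)$ and whichever feasible plans the solver returns.
\end{enumerate}
\end{thm}

\begin{rem}
Rule \eqref{eq:rule} tolerates disturbances. If $x(k+1)=f(x(k),u(k))+d(k)$ with $|d(k)|_*\le\bar d\le(1-\theta)b$, then \eqref{eq:contr} keeps the ball $|x|_*\le b$ invariant, and in it $|x(k)|_*\le\theta^k|x(0)|_*+\bar d/(1-\theta)$. For $N=1$ the spectral test is akin to the minimum-phase requirement of one-step-ahead control \citep{GS}. The converse in item 2 concerns guarantees that do not rely on optimality. With exact optimisation, other rules may be stabilising although $\lambda_N\ge1$.
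\end{rem}

\begin{prop}\label{prop:n}
If $(A,B)$ is stabilisable and $N\ge n$, then $\lambda_N<1$ for all $Q,R>0$. Conversely, for each $n\ge2$ there are a controllable single-input LQ problem and an initial state from which the closed loop diverges for every $N<n$ and every feasible sequence of levels.
\end{prop}

The first statement parallels the classical results on terminal equality constraints \citep{KP,RM}. The second shows that shorter horizons need a condition beyond stabilisability.

\subsection{Properties of OSVF and of optimal plans}

\begin{lem}\label{lem:m}
Under A1 and A3, $m(z)=(1+o(1))\,|f(z,0)|_W^2$ as $z\to0$. In the LQ case, $m(z)=|Az|_W^2$.
\end{lem}

\begin{proof}
Let $l_2$ be the quadratic part of $l$. Completing the square and using the matrix inversion lemma gives $\min_u l_2(y+Bu,u)=|y|_W^2$. This settles the LQ case, as in \citet{Chen}.

In general put $y=f(z,0)$. As $(z,u)\to0$ we have $f(z,u)=y+Bu+o(1)|u|$. Since $\sqrt{l_2}$ is a norm, it follows that
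\[
l(f(z,u),u)=(1+o(1))\,l_2(y+Bu,u).
\]
The minimiser of $l_2(y+Bu,u)$ tends to zero with $z$, so it is admissible for small $z$. A minimiser in \eqref{eq:m} also tends to zero, because $\beta(|u|)\le m(z)\le l(y,0)$. Evaluating at these two inputs gives the upper and the lower estimate.
\end{proof}

\begin{lem}\label{lem:lq}
In the LQ case the following hold.
\begin{enumerate}
\item For any plan of length $N$ from $x$, the vector $y=Ax_N$ satisfies
\begin{equation}\label{eq:key}
y=Ex+w,\qquad w\in\range\Gamma,\qquad m(x_N)=|Ex|_W^2+|w|_W^2,\qquad Ex_1=Ty .
\end{equation}
The problem $\PP(x,\alpha)$ is feasible if and only if $\alpha\ge|Ex|_W^2$.
\item There is a matrix $G$ such that $Gx$ is the optimal plan of $\PP(x,|Ex|_W^2)$. Let $A_*x$ be its first predicted state. Then $EA_*=TE$, and there is $c>0$ such that the optimal plan of any feasible $\PP(x,\alpha)$ satisfies
\begin{equation}\label{eq:near}
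|x_1^*-A_*x|\le c\,\bigl(m(x_N^*)-|Ex|_W^2\bigr)^{1/2}.
\end{equation}
\item If $\lambda_N<1$, then $A_*$ has spectral radius less than one.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Item 1.} We have $y=A^{N+1}x+\Gamma U$, so $\Pi y=Ex$. The vector $w=y-Ex$ is $W$-orthogonal to $Ex$ and runs through all of $\range\Gamma$ as $U$ varies. This proves everything except $Ex_1=Ty$. That identity follows by applying $\Pi$ to
\[
Ay=A^{N+1}x_1+\sum_{i=1}^{N-1}A^{N+1-i}Bu_i ,
\]
because the sum lies in $\range\Gamma$.

\emph{Item 2.} Given $x$ and $w\in\range\Gamma$, minimise $J_N(x,U)$ subject to $A^{N+1}x+\Gamma U=Ex+w$. The cost is a quadratic form in $(x,U)$ that is strictly convex in $U$, and the constraint is linear. So the minimiser is unique and linear in $(x,w)$; write it as $Gx+Lw$. By \eqref{eq:key}, the terminal constraint depends on $U$ only through $w$. Every optimal plan is therefore of the form $Gx+Lw$ with $|w|_W^2=m(x_N^*)-|Ex|_W^2$, which gives \eqref{eq:near}. For $\alpha=|Ex|_W^2$ we must have $w=0$, and then $Ex_1=Ty$ reads $EA_*x=TEx$.

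\emph{Item 3.} By $EA_*=TE$, the subspace $\ker E$ is invariant under $A_*$. For $x\in\ker E$ the plan $Gx$ has $Ax_N=0$. Drop its first input and append a zero. The result is feasible for $\PP(A_*x,0)$, and its last stage costs nothing. Hence $v(x)=J_N(x,Gx)$ satisfies $v(A_*x)\le v(x)-(A_*x)^\top QA_*x$ on $\ker E$, and $A_*^kx\to0$ there.

Now let $A_*\xi=\mu\xi$ with complex $\xi\ne0$. If $E\xi=0$, the previous paragraph, applied to the real and imaginary parts of $\xi$, gives $|\mu|<1$. Otherwise $TE\xi=\mu E\xi$ gives $|\mu|\le\lambda_N<1$.
\end{proof}

\subsection{Proofs of the stability conditions}

\begin{proof}[Proof of Proposition~\ref{prop:lin}]
\emph{Item 1.} Let $S=\{v:\Gamma^\top v=0,\ v^\top W^{-1}v\le1\}$. The dual formula for the distance to a subspace is $|\Pi y|_W=\max_{v\in S}v^\top y$. Hence $\gamma_N^2=\max_{v\in S}v^\top AW^{-1}A^\top v$. On $S$ we have $B^\top A^\top v=0$, so the last form equals $v^\top AQ^{-1}A^\top v$. Its maximum over $S$ is less than one exactly when \eqref{eq:test} holds.

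\emph{Item 2.} The form $m(x)=|Ax|_W^2$ is positive definite exactly when $A$ is invertible. For $N=1$ we have $\min_um(Ax+Bu)=|TAx|_W^2$, and the claim follows.

\emph{Item 3.} Suppose that $\beta(|x|)+V_{N-1}(x,a)<\bar c$, and let $U$ attain $V_{N-1}(x,a)$. Then $x$ and all states and inputs of this plan have norm at most $\beta^{-1}(\bar c)$. Below, $o(1)$ denotes quantities that tend to zero with $\bar c$, uniformly in $x$ and $a$. Put $z=x_{N-1}$ and $y=f(z,0)$. Then $m(z)\le a$ and $y=o(1)$.

The range of $T-A$ lies in $\range\Gamma$, so $T=A+\Gamma K$ for some matrix $K$. Consider the revised sequence
\[
U'=(U,0)+Ky,
\]
which is a plan when $\bar c$ is small. For input sequences $\tilde U$ of length $N$, the map $Y(x,\tilde U)=f(x_N,0)$ is continuously differentiable near the origin, and its derivative in $\tilde U$ at the origin is $\Gamma$. Also $Y(x,(U,0))=f(y,0)=Ay+o(1)|y|$. Therefore
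\[
Y(x,U')=Ay+\Gamma Ky+o(1)|y|=Ty+o(1)|y| .
\]
The error is small relative to $|y|$, even when $|x|$ is much larger than $|y|$. Let $x_N'$ be the final state of $U'$. Two applications of Lemma~\ref{lem:m} give
\[
m(x_N')\le(\gamma_N^2+o(1))|y|_W^2\le(\gamma_N^2+o(1))\,m(z)\le\rho_0a
\]
for small $\bar c$. Finally, $J_N$ and $l$ are Lipschitz near the origin. So, for suitable constants $C'$ and $C$,
\[
J_N(x,U')\le V_{N-1}(x,a)+l(y,0)+C'|y|\le V_{N-1}(x,a)+C\sqrt a .
\]
This is A2(a). Part (b) is trivial, and the series \eqref{eq:tau} is geometric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $\Phi x$ be the final state of the plan that minimises $J_N(x,\cdot)$ without a terminal constraint. The map $\Phi$ is linear.

\emph{Sufficiency of (i).} Statement (ii) follows from Proposition~\ref{prop:lin}, and (iii) follows from (iv). To prove (iv), take $\rho_0\in(\gamma_N^2,1)$. Let $y(k)=Ax_N^*$ at time $k$, so that $a(k)=|y(k)|_W^2$. By \eqref{eq:key},
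\[
|Ex(k+1)|_W^2=|Ty(k)|_W^2\le\rho_0a(k)=\alpha(k+1).
\]
Thus the next problem is feasible, and $a(k)\le\rho_0^ka(0)$. Moreover $a(0)\le m(\Phi x(0))$: either the unconstrained minimiser is feasible and hence optimal, or $a(0)\le\alpha(0)<m(\Phi x(0))$. By \eqref{eq:near},
\[
|x(k+1)-A_*x(k)|\le c\,\rho_0^{k/2}\,|A\Phi x(0)|_W .
\]
Since $\lambda_N\le\gamma_N<1$, the spectral radius of $A_*$ is less than one, and the exponential bound follows. Invertibility of $A$ has not been used.

\emph{Necessity of (i).} We first show that $\Phi$ is invertible. The unconstrained minimiser satisfies
\[
Ru_i+\sum_{j=i+1}^N(A^{j-i-1}B)^\top Qx_j=0,\qquad 0\le i<N .
\]
If $x_{i+1}=\dots=x_N=0$, then $u_i=0$, so $Ax_i=0$ and $x_i=0$. By backward induction, $\Phi x=0$ implies $x=0$.

Suppose that $\gamma_N\ge1$, and choose $y\ne0$ with $|Ty|_W\ge|y|_W$. Let $x=\Phi^{-1}A^{-1}y$ and $\alpha\ge|y|_W^2$. The unconstrained minimiser then solves $\PP(x,\alpha)$, and
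\[
|Ex_1^*|_W^2=|Ty|_W^2\ge|y|_W^2=m(x_N^*)>0 .
\]
So no level below $m(x_N^*)$ is feasible at $x_1^*$. Taking $\alpha=|y|_W^2$ refutes (iii). If (ii) held, we could take $\alpha=\bar\alpha$ and scale $y$ down until Theorem~\ref{thm:main} applies. The level $\rho(m(x_N^*))<m(x_N^*)$ would then be feasible at $x_1^*$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spec}]
\emph{Item 1, LQ case.} By Lemma~\ref{lem:lq} there are a norm and $\theta_0\in(0,1)$ with $|A_*x|_*\le\theta_0|x|_*$. Fix $\theta_0<\theta_1<\theta<1$. The problem $\PP(x,\alpha_\varepsilon(x))$ is always feasible, and \eqref{eq:near} gives $|x_1^*-A_*x|\le c\sqrt\varepsilon\,|x|$. So for a small enough $\varepsilon_0$,
\begin{equation}\label{eq:lqcontr}
|x_1^*|_*\le\theta_1|x|_*\qquad\text{for all }x\in\RR^n,\ 0<\varepsilon\le\varepsilon_0 .
\end{equation}

\emph{Item 1, nonlinear case.} Use the norm and constants of the LQ problem with data $(A,B,Q,R)$, whose cost we denote by $\hat J$. Fix $\varepsilon\in(0,\varepsilon_0]$. At $x=0$ the optimal cost is zero and the claim holds. If no $b$ works, there are nonzero $x^j\to0$ at which the problem is infeasible or some optimal plan violates \eqref{eq:contr}. Put $t_j=|x^j|_*$ and pass to a subsequence with $x^j/t_j\to\xi$, where $|\xi|_*=1$.

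By A3 and Lemma~\ref{lem:m}, if $U^j\to U$, then $t_jU^j$ is a plan from $x^j$ for large $j$, and along these plans
\begin{equation}\label{eq:scale}
t_j^{-2}J_N(x^j,t_jU^j)\to\hat J(\xi,U),\qquad t_j^{-2}m(x_N)\to|A^{N+1}\xi+\Gamma U|_W^2 .
\end{equation}
Also $t_j^{-2}\alpha_\varepsilon(x^j)\to\alpha_\varepsilon(\xi)$. Call $U$ \emph{strict} if $|A^{N+1}\xi+\Gamma U|_W^2<\alpha_\varepsilon(\xi)$. For strict $U$, the plan $t_jU$ is feasible at $x^j$ for large $j$. Since $G\xi$ is strict, the problems are feasible for large $j$, with optimal cost $O(t_j^2)$.

Let $t_jU^j$ be optimal plans that violate \eqref{eq:contr}. By the lower bounds on $l$, their states and inputs tend to zero. Near the origin $l\ge\frac12u^\top Ru$, so $U^j$ is bounded, and we may assume $U^j\to\bar U$. By \eqref{eq:scale}, $\bar U$ is feasible for the LQ problem at $(\xi,\alpha_\varepsilon(\xi))$, and $\hat J(\xi,\bar U)\le\hat J(\xi,U)$ for every strict $U$. By convexity, every feasible point of that problem is a limit of strict points on the segment joining it to $G\xi$. Hence $\bar U$ is optimal. Now \eqref{eq:lqcontr} gives
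\[
t_j^{-1}|f(x^j,t_ju_0^j)|_*\to|A\xi+B\bar u_0|_*\le\theta_1<\theta,
\]
a contradiction.

\emph{Item 2.} Let $\lambda_N<1$ and take $\alpha(k)=|Ex(k)|_W^2+2^{-k}$, which is always feasible. Let $y(k)=Ax_N$ for the plan returned at time $k$. By \eqref{eq:key}, $y(k+1)=Ty(k)+w(k+1)$ with $|w(k+1)|_W^2\le2^{-k-1}$. So $y(k)\to0$, and $\alpha(k+1)=|Ty(k)|_W^2+2^{-k-1}\to0$.

Let $\lambda_N\ge1$. Choose a real $y$ with $T^ky\not\to0$ and put $x(0)=A^{-N}y$, so that $Ex(0)=Ty$. Let the solver return $Gx(k)$, which is feasible whenever any plan is. Then $Ex(k)=T^{k+1}y$, and feasibility forces $\alpha(k)\ge|T^{k+1}y|_W^2\not\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:n}]
Let $N\ge n$ and let $\mathcal C$ be the controllable subspace, so that $\range\Gamma=A\mathcal C\subseteq\mathcal C$. Work over $\mathbb C$, and let $Ty=\mu y$ with $y\ne0$ and $\mu\ne0$. Then $y\in\range\Pi$, so $y\notin A\mathcal C$, while $Ay-\mu y\in A\mathcal C$. This excludes $y\in\mathcal C$. Hence $\mu$ is an eigenvalue of the map induced by $A$ on the quotient by $\mathcal C$, and stabilisability gives $|\mu|<1$.

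For the converse take $A=\diag(1,2,\dots,n-1,\kappa)$, $B=(1,\dots,1,\eta)^\top$, $Q=I$ and $R=1$. Write $x=(\hat x,\zeta)$ with $\zeta$ scalar, and let $N<n$. Let $F(x,U)$ stand for either $J_N(x,U)$ or $m(x_N)$. In both cases
\[
F(x,U)-F(x,0)=U^\top HU+2U^\top(P\hat x+g\zeta),
\]
with $H,P,g$ continuous in $\eta$. At $\eta=0$ the last coordinate decouples, so $g=0$ and $H,P$ do not depend on $\kappa$. There we also have $H>0$. For $J_N$ this follows from $R>0$. For $m(x_N)$ it holds because the first $n-1$ rows of $\Gamma$ form a Vandermonde matrix of rank $N$.

Whatever the level, an optimal plan satisfies $F(x,U)\le F(x,0)$ for one of the two choices: for $J_N$ if the zero plan is feasible, and for $m(x_N)$ if it is not. For that choice, $|U|\le2|P\hat x+g\zeta|/\lambda_{\min}(H)$. So there is a constant $C$, independent of $\kappa$ and of $N<n$, such that for each $\kappa$ and all sufficiently small $|\eta|$,
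\[
|U|\le C|\zeta|\qquad\text{whenever }|\hat x|\le|\zeta| .
\]
Choose $\kappa=n+\sqrt n\,C+1$, and then such an $\eta\ne0$ with $C|\eta|\le1$. On the cone $|\hat x|\le|\zeta|$, the successor state satisfies
\[
|\hat x^+|\le(n+\sqrt n\,C)|\zeta|=(\kappa-1)|\zeta|\le|\zeta^+| .
\]
The cone is invariant and $|\zeta|$ at least doubles at each step, so the closed loop diverges from $(\hat x,\zeta)=(0,1)$. The pair $(A,B)$ is controllable, because $A$ is diagonal with distinct entries and $B$ has no zero entry.
\end{proof}

\section{Two plants outside the CLF condition}\label{sec:examples}

\subsection{An agent with jerk input}

Let position, velocity and acceleration be discretised with step $h>0$:
\[
A=\begin{bmatrix}1&h&0\\0&1&h\\0&0&1\end{bmatrix},\qquad
B=\begin{bmatrix}0\\0\\h\end{bmatrix},\qquad Q=\diag(q_1,q_2,q_3)>0,\quad R>0 .
\]
Let $\Delta$ be the matrix in \eqref{eq:test} and $e_i$ the coordinate vectors. The vector $e_1$ is orthogonal to $AB$, and $e_1^\top\Delta e_1=-h^2/q_2<0$. So no choice of diagonal weights makes OSVF a CLF.

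For $N=2$, the subspace in \eqref{eq:test} is spanned by $v=(1,-h,h^2)^\top$. Since $A^\top v=e_1$,
\[
v^\top\Delta v=h^2/q_2+h^4/q_3+h^6/R>0 .
\]
By Theorem~\ref{thm:exact}, contractive levels stabilise this agent at horizon two, for every $h$ and all such weights.

\subsection{An unbounded gap in the required horizon}\label{sec:ring}

Let $n\ge3$, with indices taken modulo $n$. Consider the LQ problem
\[
Ae_2=2^ne_3,\qquad Ae_i=\tfrac12e_{i+1}\quad(i\ne2),\qquad B=e_1,\qquad Q=I,\qquad R\ge1 .
\]
The plant is unstable, since $A^n=2I$. Here $W=\diag(R/(R+1),1,\dots,1)$. For $N<n$, the projector $\Pi$ sets the coordinates $2,\dots,N+1$ to zero.

\emph{The new conditions.} For $N=1$ we have $Te_1=0$, so $T$ is nilpotent and $\lambda_1=0$. Theorem~\ref{thm:spec} applies at horizon one. For $N=2$ we have $Te_1=Te_2=0$ and $\gamma_2\le1/2$. Theorems~\ref{thm:main} and~\ref{thm:exact} apply at horizon two. Both statements hold for all $n\ge3$ and $R\ge1$.

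\emph{CLF and finite-step CLF conditions.} We have $m(e_1)=1/4$. Every plan of length $1\le j<n$ from $e_1$ has
\[
Ax_j\in2^{n-j}e_{j+2}+\operatorname{span}(e_2,\dots,e_{j+1}),
\]
and so $m(x_j)\ge2$. Thus OSVF is not a CLF, and no plan shorter than $n$ brings it below its starting value at $e_1$. The same computation from $e_2$ shows that $|x|^2$ is not a finite-step CLF for any step below $n-1$. This also explains why $m(x_1^*)$ was removed from the update: for $N<n$, rule \eqref{eq:chen} becomes infeasible whenever $x_1^*=e_1$.

\emph{MPC without a terminal constraint.} Its optimal plan satisfies $R|U|^2\le J_N(x,0)$. For fixed $N$ its gain therefore tends to zero as $R\to\infty$, and the closed-loop spectral radius tends to $2^{1/n}>1$. Given any $\bar N$, a large $R$ makes it unstable at all horizons up to $\bar N$. No long-horizon criterion can then certify these horizons, and none of them can serve as the tail in \citet{Perez}.

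\section{Conclusions}\label{sec:concl}

A terminal set built from OSVF can stabilise MPC without terminal weight even when OSVF is neither a CLF nor a finite-step CLF within the horizon. It is enough that the whole plan can be revised to reach a smaller level at a summable cost. For unconstrained LQ problems with invertible state matrix, \eqref{eq:test} is necessary and sufficient for contractive levels. State-dependent levels need only $\lambda_N<1$. Both tests use only $A$, $B$, $Q$, $R$ and $N$.

For nonlinear plants the tests are sufficient and local, and we have not estimated the neighbourhoods involved. A small $\varepsilon$ in \eqref{eq:rule} may leave the optimiser little freedom, and its effect on performance remains to be quantified. It is also open whether the summability in \eqref{eq:tau} can be dropped while keeping $\sigma\in\mathcal K$.

\end{document}
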